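\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\val}{\operatorname{val}}
\newcommand{\TV}{T_{\rm VI}}
\newcommand{\TS}{T_{\rm SI}}

\begin{document}

\title{Asymptotically exact iteration bounds for value and strategy iteration on deterministic concurrent reachability games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hansen, Ibsen-Jensen and Miltersen showed that value iteration and strategy iteration need $2^{m^{\Theta(N)}}$ iterations in the worst case on deterministic concurrent reachability games with $N$ non-terminal positions and $m\ge2$ actions per player. We determine both iteration counts up to a factor $1+o(1)$, assuming the standard initializations and exact arithmetic. For an additive error $\epsilon$ bounded away from $1$, they are
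\[
\frac{(1/\epsilon)^{m^N-1}}{(1-\epsilon)(m^N-1)}
\qquad\text{and}\qquad
\frac{(1/\epsilon)^{m^N-m^{N-1}}}{(1-\epsilon^{m^{N-1}})(m-1)},
\]
respectively, as any one of $N$, $m$ and $1/\epsilon$ tends to infinity. Generalized Purgatory attains both bounds. For value iteration it is an exact worst case: after any number of iterations, no game of the same size has a larger error.
\end{abstract}

\section{Introduction}
\subsection{Statement of problem and overview of results}

In this paper a \emph{game} is a finite, two-player, zero-sum, deterministic concurrent reachability game \cite{Everett,AHK}. It has non-terminal positions $1,\dots,N$ and two terminal positions, $\text{TRAP}=0$ and $\text{GOAL}=N+1$. At a non-terminal position $k$, Player I picks a row $a$ and Player II simultaneously picks a column $b$, both from $\{1,\dots,m\}$. Play then follows the \emph{pointer} $\pi(k,a,b)$ to the next position. Player I wins exactly when GOAL is reached. The \emph{value} $v_k$ is the supremum of the winning probabilities he can guarantee from $k$. We assume $N\ge1$ and $m\ge2$ throughout.

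A \emph{valuation} is a vector $u$ indexed by the positions, with entries in $[0,1]$, $u_0=0$ and $u_{N+1}=1$. Let $A_k(u)$ be the matrix with entries $u_{\pi(k,a,b)}$. Define the valuation $F(u)$ by $F_k(u)=\val A_k(u)$ for $1\le k\le N$, where the row player maximizes. We study the following two algorithms, in exact real arithmetic.

\begin{itemize}
\item \emph{Value iteration} starts from $\tilde v^0=(0,\dots,0,1)$ and computes $\tilde v^{t+1}=F(\tilde v^t)$.
\item \emph{Strategy iteration} \cite{HK,CAH} starts from the uniform stationary strategy $x^1$ of Player I. Given $x^t$, it finds a pure stationary reply $y^t$ that is best from all positions, and the vector $v^t$ of winning probabilities under $(x^t,y^t)$. If $F_k(v^t)>v^t_k$, it lets $x^{t+1}_k$ be a maximin strategy of $A_k(v^t)$. Otherwise it keeps $x^{t+1}_k=x^t_k$.
\end{itemize}

The \emph{error} of a valuation $u\le v$ is $\max_k(v_k-u_k)$. Let $\TV(N,m,\epsilon)$ be the least $t$ such that $\tilde v^t$ has error at most $\epsilon$ in every game with parameters $N,m$. Define $\TS(N,m,\epsilon)$ in the same way for $v^t$, allowing every way of breaking ties.

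Hansen, Ibsen-Jensen and Miltersen \cite{HIM}, using results of \cite{HKLMT}, bounded both numbers by $(1/\epsilon)^{m^{O(N)}}$. For fixed $\epsilon$ and large even $N$ they proved $\TV\ge2^{m^{N/2}}$ and $\TS\ge2^{m^{N/4}}$. Their hard instance is \emph{Generalized Purgatory} $P(N,m)$, which extends a game of Hansen, Kouck\'y and Miltersen \cite{HKM}. In it, $\pi(k,a,b)$ is $k+1$ if $a=b$, position $1$ if $a<b$, and TRAP if $a>b$. All its non-terminal positions have value $1$ \cite{HIM}.

Sharper estimates have since been found for related quantities. Put
\[
M=m^N,\qquad D=m^N-m^{N-1}.
\]
Attia and Oliu-Barton \cite{AOB} showed that the $\lambda$-discounted values of a fixed stochastic game converge at rate $O(\lambda^{1/M})$. Oliu-Barton \cite{OB} gave an explicit discount rate that suffices for error $\epsilon$; for our games it has $\log(1/\lambda)=O(NM\log(M/\epsilon))$. The work closest to ours is that of Miltersen \cite{Mil} on \emph{patience}, the reciprocal of the smallest positive probability in a strategy. He shows that each fixed recursive game $G$ has $\epsilon$-optimal strategies of patience $O_G(\epsilon^{-D})$ as $\epsilon\to0$, and that $P(N,m)$ requires this order. The conversion from patience to iterations in \cite{HIM} raises such a bound to the $N$th power. Values can now be approximated in polynomial time by other methods \cite{ACIT}. Our subject is the behaviour of the two classical algorithms.

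Our main result gives their worst-case iteration counts, including the leading constants.

\begin{theorem}\label{thm-main}
\begin{enumerate}
\item[(a)] For all $N,m,t$, the error of $\tilde v^t$ in any game with parameters $N,m$ is at most its error in $P(N,m)$.
\item[(b)] Fix $\epsilon_0<1$. For $0<\epsilon\le\epsilon_0$, as $N+m+1/\epsilon\to\infty$,
\[
\TV(N,m,\epsilon)\sim\frac{\epsilon^{-(M-1)}}{(1-\epsilon)(M-1)},
\qquad
\TS(N,m,\epsilon)\sim\frac{\epsilon^{-D}}{(1-\epsilon^{m^{N-1}})(m-1)}.
\]
The iteration counts on $P(N,m)$ satisfy the same two formulas.
\end{enumerate}
\end{theorem}

Here $\sim$ means that the ratio tends to $1$. The estimates are uniform, so they cover a fixed error in growing games as well as a vanishing error in games of fixed size. For example, with two actions and error $1/2$,
\[
\TV\sim 2^{2^N-N}\qquad\text{and}\qquad \TS\sim2^{2^{N-1}}.
\]
The theorem also separates the algorithms: their exponents in $1/\epsilon$ differ for every $N\ge2$.

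\subsection{Overview of proof techniques}

We first number the positions so that Player II cannot prevent moves to higher numbers without conceding value. Such an ordering is used by de Alfaro, Henzinger and Kupferman \cite{AHK} for positions of value $1$. In the generality we need, it is Lemma 7 of \cite{Mil}, which we reprove in a dual form. Miltersen \cite[Lemma 8]{Mil} deduces that a sufficiently small bonus $z$ for progress yields a gain of at least $cz^m$, where $c$ depends on the game. We prove an exact inequality: the gain is at least the gain in Purgatory, for a bonus of any size. The proof chains inequalities between the tails of a mixed action, as does the one-position analysis in \cite{HIM}. Part (a) of the theorem follows by induction, and $\TV$ is then governed by a scalar recurrence.

The lower bound for strategy iteration rests on the discovery in \cite{HIM} that position $1$ of $P(N,m)$ evolves like $P(1,m)$. We need only one inequality from this correspondence, and it has a short direct proof.

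Most of the work goes into the upper bound for strategy iteration, which cannot be obtained from the worst case of value iteration. We show that our inequality is nearly tight only at positions with a triangular pointer matrix. The diagonal pointers of these positions form an acyclic graph. If the graph has no bottleneck, it has few paths, and even value iteration is fast enough. If it has a bottleneck $K$, we divide the valuations below $K$ by that of $K$. Up to a small error, strategy iteration improves these ratios at least as fast as value iteration solves a smaller game in which $K$ is the goal.

\section{Theorems and Proofs}

Constants in $O(\cdot)$ and rates in $o(\cdot)$ depend only on $\epsilon_0$. Inequalities between vectors are coordinatewise.

\subsection{The connection between arbitrary games and Generalized Purgatory}

The map $F$ is monotone and continuous. We use the standard fact that $\tilde v^t$ increases to $v$ (see \cite[Section 2.1]{HIM}). It implies that $F(v)=v$, and that every valuation with $F(u)\le u$ satisfies $u\ge v$.

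In strategy iteration, $x^t_k$ guarantees $v^t_k$ in $A_k(v^t)$, because $y^t$ is a best reply. Hence $v^t\le F(v^t)$, and $x^{t+1}_k$ is maximin in $A_k(v^t)$ whether or not it was switched.

We also have $v^t\le v^{t+1}$ \cite{CAH}. Indeed, under $(x^{t+1},y^{t+1})$ the $v^t$-valuation of the current position is a submartingale. It has no drift on a recurrent class of non-terminal positions, so no position in such a class was switched. The class is therefore closed under $(x^t,y^{t+1})$, and $v^t$ vanishes on it. Taking the limit of the submartingale gives $v^t\le v^{t+1}$.

It follows that $x^{t+1}_k$ guarantees $F_k(v^t)$ in $A_k(v^{t+1})$. Thus both algorithms produce sequences with
\begin{equation}\label{eq-seq}
u^t\le F(u^t)\le u^{t+1}\le v.
\end{equation}
For such a sequence, the \emph{relative error} $s_t$ is the least $s\in[0,1]$ with $u^t\ge(1-s)v$. It is nonincreasing in $t$ and bounds the error from above.

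Let $B(\alpha;\beta_1,\dots,\beta_m)$ be the matrix with diagonal $\beta_1,\dots,\beta_m$, with $\alpha$ above the diagonal and with $0$ below it. The case of equal diagonal entries in the next lemma appears in \cite{HIM}.

\begin{lemma}\label{lem-tri}
Let $0<\alpha\le\beta_j$ and $\rho_j=1-\alpha/\beta_j$ for all $j$. Then $\val B(\alpha;\beta_1,\dots,\beta_m)=\alpha/(1-\prod_j\rho_j)$. If all $\rho_j$ are positive, the column player has a fully mixed optimal strategy.
\end{lemma}
\begin{proof}
Give row $j$ weight $(1-\rho_j)\prod_{i<j}\rho_i$ and column $j$ weight $(1-\rho_j)\prod_{i>j}\rho_i$. Both sets of weights sum to $1-\prod_j\rho_j$. By telescoping, the row weights yield $\alpha$ against each column, and the column weights yield $\alpha$ against each row.
\end{proof}

For $\alpha,\beta\ge0$ put $\Phi(\alpha,\beta)=\val B(\alpha;\beta,\dots,\beta)$. In $P(N,m)$ we have $F_k(u)=\Phi(u_1,u_{k+1})$. For integers $n\ge1$ and $s\in[0,1]$ define
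\[
w_n(s)=\frac1{1+s+\dots+s^{n-1}},\qquad
\chi_n(s)=s^nw_n(s)=w_n(s)-(1-s).
\]
Both are nonincreasing in $n$. As $1-s=(1-s^n)w_n(s)$, Lemma \ref{lem-tri} and continuity give
\begin{equation}\label{eq-add}
\val B\bigl(1-s;w_{c_1}(s),\dots,w_{c_m}(s)\bigr)=w_{c_1+\dots+c_m}(s).
\end{equation}
In particular $\Phi(1-s,w_n(s))=w_{mn}(s)$.

\begin{lemma}[cf.\ {\cite[Lemma 7]{Mil}}]\label{lem-order}
The non-terminal positions of any game can be numbered so that $v_1\le\dots\le v_N$ and the following holds. If $v_k>0$ and $y$ is a distribution on the columns at $k$, then some row $a$ satisfies
\[
\sum_by_bv_{\pi(k,a,b)}\ge v_k
\quad\text{and}\quad
\pi(k,a,b)>k\text{ for some $b$ with $y_b>0$.}
\]
\end{lemma}
\begin{proof}
Assign the numbers downwards from $N$. Let $S$ consist of GOAL and the positions numbered so far. Let $U$ be the set of remaining non-terminal positions of largest value, and call this value $c$. If $c=0$, finish arbitrarily.

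Otherwise, suppose that no member of $U$ can take the next number. Then each $i\in U$ has a column distribution against which every row either has expected value less than $c$ or avoids $S$ with probability one. Obtain $u$ from $v$ by subtracting a small $\gamma>0$ on $U$. If $\gamma$ is small enough, rows of both kinds have expected $u$-valuation at most $c-\gamma$. Hence $F_i(u)\le u_i$ on $U$. Elsewhere $F_i(u)\le F_i(v)=u_i$. So $u\ge v$, a contradiction.
\end{proof}

From now on games are numbered in this way. Call position $k$ \emph{triangular} if its rows and columns can be permuted so that
\begin{itemize}
\item all pointers above the diagonal lie in $\{1,\dots,k\}$,
\item all diagonal pointers are larger than $k$, and
\item $\pi(k,j+1,j)=\text{TRAP}$ for $1\le j<m$.
\end{itemize}
The other pointers below the diagonal are unrestricted. Part (b) of the next lemma is needed only for strategy iteration.

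\begin{lemma}\label{lem-local}
Let $0\le\alpha\le\beta$. Suppose $u\ge\alpha v$, and $u_j\ge\beta v_j$ for all $j>k$.
\begin{enumerate}
\item[(a)] $F_k(u)\ge v_k\Phi(\alpha,\beta)$.
\item[(b)] Suppose also that $0<\alpha<\beta$, that $v_1=\dots=v_k>0$, and that $k$ is not triangular. Then $F_k(u)\ge v_k\alpha/(1-\rho^{m-1}/2)$, where $\rho=1-\alpha/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $v_k>0$. Lower each entry of $A_k(u)$ to the bound assumed for it. It suffices to bound the value of this matrix, and by continuity we may assume $0<\alpha<\beta$. Write the value as $\alpha v_kV$. Put $\rho=1-\alpha/\beta$ and $\theta=\beta/\alpha-1$, so that $1+1/\theta=1/\rho$.

Let $r_{ab}=v_{\pi(k,a,b)}/v_k$, and call $(a,b)$ \emph{marked} if $\pi(k,a,b)>k$. Marked entries have $r_{ab}\ge1$ and the others have $r_{ab}\le1$. Multiplying the marked entries of $(r_{ab})$ by $1+\theta$ gives a matrix of value $V$. Take an optimal column strategy $y$ for it, and sort the columns so that $y_1\ge\dots\ge y_m$. Define
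\[
R_j=V-1+\sum_{b>j}y_b\qquad(0\le j\le m).
\]

For $j\ge1$, apply Lemma \ref{lem-order} to $y$ conditioned on the first $j$ columns. We get a row $a=a_j$ that has a marked entry in these columns and satisfies
\begin{equation}\label{eq-row}
\sum_{b\le j}y_br_{ab}\ge\sum_{b\le j}y_b.
\end{equation}
Let $S_j$ be the sum of $y_br_{ab}$ over the marked entries of this row with $b\le j$. Then $S_j\ge y_j$. The row earns at most $V$ against $y$, so \eqref{eq-row} gives
\begin{equation}\label{eq-tail}
R_j\ge\theta S_j+\sum_{b>j}y_br_{ab}.
\end{equation}
In particular $y_j\le R_j/\theta$, and so $R_{j-1}=R_j+y_j\le R_j/\rho$. Since $R_0=V$ and $R_m=V-1$, we obtain $V-1\ge\rho^mV$. By Lemma \ref{lem-tri}, this is (a).

For (b), suppose that $R_j\ge\theta y_{j-1}$ for some $j\ge2$. Then $R_{j-2}\le R_j+2y_{j-1}\le2R_j/\rho$. Using this in place of two steps of the chain gives $V-1\ge\rho^{m-1}V/2$, as required.

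It remains to show that $k$ is triangular if $R_j<\theta y_{j-1}$ for all $2\le j\le m$. In that case \eqref{eq-tail} gives $S_j<y_{j-1}$, so row $a_j$ has no marked entry in a column $b<j$. It has no TRAP pointer in such a column either, since \eqref{eq-row} would then force $S_j\ge y_b$. Thus, for every $j$, the first marked entry of row $a_j$ is in column $j$, and the rows $a_1,\dots,a_m$ are distinct.

Finally, let $j<m$ and suppose entry $(a_j,j+1)$ does not point to TRAP. Then $r_{a_j,j+1}\ge1$, because $v_1=v_k$. Now \eqref{eq-tail} gives $R_{j+1}=R_j-y_{j+1}\ge\theta y_j$, contrary to assumption. Listing the rows as $a_m,\dots,a_1$ and the columns as $m,\dots,1$ shows that $k$ is triangular.
\end{proof}

Put $n_k=m^{N+1-k}$.

\begin{lemma}\label{lem-prop}
\begin{enumerate}
\item[(a)] A sequence satisfying \eqref{eq-seq} has $u^{t'}_k\ge w_{n_k}(s_t)v_k$ whenever $t'\ge t+N+1-k$. In particular $s_{t+N}\le s_t-\chi_M(s_t)$.
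\item[(b)] In $P(N,m)$, a valuation with $u\le F(u)$ has $F_k(u)\le w_{n_k}(1-u_1)$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts follow from \eqref{eq-add} by downward induction on $k$, starting from $w_1=1$ at GOAL. For (a), use Lemma \ref{lem-local}(a) with $\alpha=1-s_t$ and $\beta=w_{n_{k+1}}(s_t)$. For (b), use $F_k(u)=\Phi(u_1,u_{k+1})$ and $u_{k+1}\le F_{k+1}(u)$.
\end{proof}

Part (a) applies to $P(N,m)$ with its original numbering, since there the conclusion of Lemma \ref{lem-local}(a) is immediate.

\subsection{The complexity of value iteration}

Let $p^t$ be the valuations computed by value iteration on $P(N,m)$. The following implies Theorem \ref{thm-main}(a).

\begin{theorem}\label{thm-ext}
In every game with parameters $N,m$, we have $\tilde v^t_k\ge p^t_kv_k\ge p^t_1v_k$ for all $t$ and all $1\le k\le N$.
\end{theorem}
\begin{proof}
We have $p^{t+1}_k=\Phi(p^t_1,p^t_{k+1})$, and $\Phi$ is monotone. Induction on $t$ therefore gives $p^t_1\le\dots\le p^t_{N+1}$. The first inequality holds at $t=0$. Lemma \ref{lem-local}(a), with $\alpha=p^t_1$ and $\beta=p^t_{k+1}$, carries it from $t$ to $t+1$.
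\end{proof}

To count iterations we use the increasing map $\phi_n(s)=1-w_n(s)=s-\chi_n(s)$, for $n\ge2$. For $0<\epsilon<1$, let $\tau_n(\epsilon)$ be the least $t$ for which the iterate $\phi_n^t(1)$ is at most $\epsilon$. Since $1/\chi_n(s)=\sum_{j=1}^ns^{-j}$, the function $\chi_n$ is increasing, and
\[
I_n(\epsilon):=\int_\epsilon^1\frac{ds}{\chi_n(s)}=\ln\frac1\epsilon+\sum_{j=1}^{n-1}\frac{\epsilon^{-j}-1}{j}.
\]

\begin{lemma}\label{lem-count}
Let $n\ge2$, $0<\epsilon<1$ and $c>0$.
\begin{enumerate}
\item[(a)] Let $\sigma_0\ge\sigma_1\ge\cdots$ lie in $[0,1]$, with $\sigma_{j+1}\le\max\{\epsilon,\sigma_j-c\chi_n(\sigma_j)\}$ for all $j$. Then $\sigma_j\le\epsilon$ for $j\ge I_n(\epsilon)/c$.
\item[(b)] $\tau_n(\epsilon)\ge I_n(\epsilon)/4$.
\item[(c)] For $\epsilon\le\epsilon_0$ we have $I_n(\epsilon)=O(\epsilon^{1-n}/n)$, and as $n+1/\epsilon\to\infty$,
\[
\tau_n(\epsilon)\sim I_n(\epsilon)\sim\frac{\epsilon^{1-n}}{(1-\epsilon)(n-1)}.
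\]
\end{enumerate}
\end{lemma}
\begin{proof}
While $\sigma_{j+1}>\epsilon$ we have $I_n(\sigma_{j+1})-I_n(\sigma_j)\ge(\sigma_j-\sigma_{j+1})/\chi_n(\sigma_j)\ge c$. This proves (a).

For $s>0$ and $s'=\phi_n(s)$,
\[
I_n(s')-I_n(s)\le\frac{\chi_n(s)}{\chi_n(s')}\le\Bigl(\frac{s}{s'}\Bigr)^n,
\qquad
1-\frac{s'}s=\frac{\chi_n(s)}s\le\min\{1/n,\,s^{n-1}\}.
\]
So each step increases $I_n$ by at most $(1-1/n)^{-n}\le4$, which proves (b).

For (c), write
\[
(n-1)\epsilon^{n-1}I_n(\epsilon)=\sum_{i=0}^{n-2}\epsilon^i\Bigl(1+\frac i{n-1-i}\Bigr)+O\bigl(n\epsilon^{n-1}\ln(n/\epsilon)\bigr).
\]
As $i/(n-1-i)\le i(i+1)/(n-1)$, the sum is $1/(1-\epsilon)+O(\epsilon/n)$. This gives both estimates for $I_n$. Part (a) gives $\tau_n(\epsilon)\le\lceil I_n(\epsilon)\rceil$. Conversely, at the first iterate that is at most $\sqrt\epsilon$, the function $I_n$ is at most $I_n(\sqrt\epsilon)+4=o(I_n(\epsilon))$. Each later step increases it by at most $(1-\epsilon^{(n-1)/2})^{-n}=1+o(1)$.
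\end{proof}

Together with Lemma \ref{lem-count}(c), the next theorem gives the first formula of Theorem \ref{thm-main}(b).

\begin{theorem}\label{thm-vi}
For all $0<\epsilon<1$ we have $I_M(\epsilon)/4\le\TV\le N\lceil I_M(\epsilon)\rceil$. For $\epsilon\le\epsilon_0$ and $N+m+1/\epsilon\to\infty$, we have $\TV\sim I_M(\epsilon)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm-ext}, $\TV$ is the first $t$ at which $s_t=1-p^t_1$ is at most $\epsilon$. Lemma \ref{lem-prop} gives
\begin{equation}\label{eq-two}
s_{t+N}\le\phi_M(s_t)\le s_{t+1}.
\end{equation}
Hence $\TV\ge\tau_M(\epsilon)$. Lemma \ref{lem-count} now yields everything except the asymptotic upper bound.

Let $t\ge N\lceil I_M(\sqrt\epsilon)\rceil$, so that $s:=s_t\le\sqrt\epsilon$, and let $t'=t+N-1$. Lemma \ref{lem-prop}(a) gives $p^{t'}_2\ge w_{M/m}(s)$, and \eqref{eq-two} gives $p^{t'}_1\le1-s+N\chi_M(s)$. Since $\chi_M(s)\le s^Mw_{M/m}(s)$,
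\[
\rho:=1-p^{t'}_1/p^{t'}_2\ge s^{M/m}-Ns^M=s^{M/m}(1-Ns^D).
\]
Now $mN\epsilon^{D/2}\to0$, so Lemma \ref{lem-tri} gives
\[
s_{t'}-s_{t'+1}\ge(1-s_{t'})\rho^m\ge(1-o(1))(1-s_{t'})s^M\ge(1-o(1))\chi_M(s_{t'}).
\]
By Lemma \ref{lem-count}(a), $\TV\le N\lceil I_M(\sqrt\epsilon)\rceil+N+(1+o(1))I_M(\epsilon)$. By Lemma \ref{lem-count}(c), the first two terms are $o(I_M(\epsilon))$.
\end{proof}

\subsection{Strategy iteration}

Put $L=\epsilon^{-D}/(m-1)$. Most of this section is devoted to the following lemma.

\begin{lemma}\label{lem-key}
Let $N\ge2$, $\epsilon\le\epsilon_0$ and $N+m+1/\epsilon\to\infty$. In every game, however ties are broken, strategy iteration reaches relative error at most $\epsilon$ within $(1+o(1))L$ iterations.
\end{lemma}

We first use it to complete the proof of Theorem \ref{thm-main}.

\begin{theorem}\label{thm-si}
For all $0<\epsilon<1$, strategy iteration on $P(N,m)$ needs at least $\tau_m(\epsilon^{m^{N-1}})$ iterations to reach $v^t_1\ge1-\epsilon$. For $\epsilon\le\epsilon_0$ and $N+m+1/\epsilon\to\infty$,
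\[
\TS\sim\tau_m(\epsilon^{m^{N-1}})\sim L/(1-\epsilon^{m^{N-1}}).
\]
\end{theorem}
\begin{proof}
In $P(N,m)$ we have $v^t_k\ge v^1_k>0$ for $k\ge1$. Put $z_t=v^t_1/v^t_2$. Since Player II may use column $1$ at position $1$, we have $z_t\le x^t_{1,1}$. We claim that $1-z_t\ge\phi_m^t(1)>0$. This holds for $t=1$, as $z_1\le1/m$.

Suppose it holds for $t$. We have $A_1(v^t)=v^t_2B(z_t;1,\dots,1)$, and by Lemma \ref{lem-tri} Player II has a fully mixed optimal strategy in this matrix. So the maximin strategy $x^{t+1}_1$ earns exactly the value against column $1$. That is, $x^{t+1}_{1,1}=w_m(1-z_t)$. Hence $1-z_{t+1}\ge\phi_m(1-z_t)$, which proves the claim.

With $s=1-v^t_1$, Lemma \ref{lem-prop}(b) gives $v^t_2\le w_{m^{N-1}}(s)$, and so $1-z_t\le s^{m^{N-1}}$. This proves the lower bound. Lemma \ref{lem-count}(c) gives its asymptotic form.

For $N\ge2$ we have $\epsilon^{m^{N-1}}\to0$, so Lemma \ref{lem-key} matches the lower bound. For $N=1$ it is matched by Theorem \ref{thm-vi}, because \eqref{eq-seq} implies $v^{t+1}\ge\tilde v^t$.
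\end{proof}

\begin{corollary}
On $P(N,m)$, strategy iteration has $v^t_1\le\ln(4mt)/D$ for every $t\ge1$.
\end{corollary}
\begin{proof}
Let $s=1-v^t_1$. Theorem \ref{thm-si} and Lemma \ref{lem-count}(b) give $4(m-1)t\ge s^{-D}-1$. Now use $1-s\le\ln(1/s)$.
\end{proof}

As a numerical check, $\phi_2^t(1)=1/(t+1)$, so the proof of Theorem \ref{thm-si} gives $v^t_1\le1-(t+1)^{-1/64}$ on $P(7,2)$. For $t=10^3,10^5,10^7$ this bound rounds to $0.102$, $0.165$, $0.223$. These are the valuations observed experimentally in \cite{HIM}.

\medskip
We turn to Lemma \ref{lem-key}. Fix a game with $N\ge2$, and let $s_t$ be the relative error of $v^t$. Since $n_k\le D$ for $k\ge2$, Lemma \ref{lem-prop}(a) gives
\begin{equation}\label{eq-upper}
v^{t+N}_k\ge\bigl(1-s_t+\chi_D(s_t)\bigr)v_k\qquad(k\ge2).
\end{equation}
This rate is fast enough, so only position $1$ needs attention. Until the final proof we assume $v_1>0$.

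Call a triangular position $k$ \emph{tight} if $k+1$ is one of its diagonal pointers. We keep the actions of such a position in triangular order. Let $\ell$ be the first position that is not tight, with $\ell=N+1$ if all are tight. Then
\begin{equation}\label{eq-equal}
v_1=\dots=v_\ell.
\end{equation}
Indeed, if $v_1=\dots=v_k$ and $k$ is tight, then $v_k=F_k(v)\ge\Phi(v_k,v_{k+1})$. By Lemma \ref{lem-tri} this forces $v_{k+1}=v_k$.

Regard the $m$ diagonal pointers of each $k<\ell$ as \emph{arcs} of a directed multigraph. Arcs go to higher positions, and every position $k\le\ell$ is reachable from $1$. Call $K\in\{2,\dots,\ell\}$ a \emph{gate} if no arc goes from a position below $K$ to one above $K$. If $\ell=N+1$, then GOAL is a gate.

For $1\le j\le\ell$, let $f_j$ count the paths that start at $1$ and stop on first reaching a position $\ge j$. Let $g_j\ge1$ count those that stop at $j$.

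\begin{lemma}\label{lem-paths}
If $1\le j\le\ell$ and none of $2,\dots,j$ is a gate, then $f_j+(m-1)g_j\le(m-1)m^{j-1}+1$. For $j<\ell$, the left side equals $f_{j+1}$.
\end{lemma}
\begin{proof}
Each path that stops at $j<\ell$ has $m$ extensions, which gives the second statement. For $j=1$, both sides of the inequality equal $m$. If $j\ge2$ is not a gate, some path skips it, so $g_j\le f_j-1$. Thus $f_j+(m-1)g_j-1\le m(f_j-1)$, and induction applies.
\end{proof}

\begin{lemma}\label{lem-nogate}
If there is no gate, then $s_{t+N}\le s_t-\chi_D(s_t)/4$.
\end{lemma}
\begin{proof}
Here $\ell\le N$. Let $s=s_t$; we may assume $s>0$. By \eqref{eq-upper} it suffices to bound $\Delta=v^{t+N}_1/v_1-(1-s)$ from below. Since $M\le2D$, Lemma \ref{lem-prop}(a) gives
\begin{equation}\label{eq-first}
\Delta\ge\chi_{2D}(s)\ge\tfrac12s^D\chi_D(s).
\end{equation}
This settles the case $s=1$, so let $s<1$.

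Put $\rho=s^{n_{\ell+1}}$. Define $\rho_k=\rho$ for $k>\ell$ and $\rho_\ell=\max\{\rho^m,\rho^{m-1}/2\}$. For $k<\ell$, let $\rho_k$ be the product of $\rho_j$ over the $m$ arcs $k\to j$. We claim that
\[
v^{t'}_k\ge v_k\,\frac{1-s}{1-\rho_k}\qquad\text{for }t'\ge t+N+1-k.
\]
For $k>\ell$ this follows from Lemma \ref{lem-prop}(a). If $\ell$ is not triangular, the claim for $\ell$ follows from the two parts of Lemma \ref{lem-local} and \eqref{eq-equal}. If $\ell$ is triangular, all its diagonal pointers are at least $\ell+2$. Then Lemma \ref{lem-prop}(a), \eqref{eq-equal} and \eqref{eq-add} give the stronger bound $v_\ell w_{n_{\ell+1}}(s)=v_\ell(1-s)/(1-\rho)$. For $k<\ell$, use downward induction with Lemma \ref{lem-tri} and \eqref{eq-equal}.

Expanding the products gives $\rho_1=\rho_\ell^{g_\ell}\rho^{f_\ell-g_\ell}$. Bound one factor $\rho_\ell$ below by $\rho^{m-1}/2$ and the others by $\rho^m$. Lemma \ref{lem-paths} then gives
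\[
\rho_1\ge\tfrac12\rho^{f_\ell+(m-1)g_\ell-1}\ge\tfrac12\rho^{(m-1)m^{\ell-1}}=\tfrac12s^D.
\]
So $\Delta\ge\frac12(1-s)s^D=\frac12(1-s^D)\chi_D(s)$. Averaging this with \eqref{eq-first} finishes the proof.
\end{proof}

Now suppose there is a gate, and let $K$ be the smallest one. Put
\[
n=n_K,\qquad Q=(m-1)m^{K-2}+1.
\]
Then
\begin{equation}\label{eq-param}
n(Q-1)=D,\qquad\frac{K-1}{Q-1}\le\frac1{m-1}.
\end{equation}
The \emph{reduced game} has non-terminal positions $1,\dots,K-1$ and goal $K$. It keeps the pointers on and above each diagonal, and sends all those below to TRAP. Let $\hat F$ be its value iteration map. If $z$ is a valuation of the reduced game and $u_j\ge\beta z_j$ for all $j\le K$, where $\beta\ge0$, then
\begin{equation}\label{eq-dom}
F_k(u)\ge\beta\hat F_k(z)\qquad(1\le k<K).
\end{equation}

\begin{lemma}\label{lem-red}
Let $s\in[0,1]$.
\begin{enumerate}
\item[(a)] If $z_k\ge1-s$ for $1\le k<K$, then $\hat F^{K-1}(z)_k\ge w_Q(s)$ for $1\le k\le K$.
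\item[(b)] If $v^t_K\ge\beta\ge0$ and $v^t_k\ge(1-s)\beta$ for $1\le k<K$, then $v^{t+K-1}_k\ge\beta w_Q(s)$ for $1\le k\le K$.
\item[(c)] $s_{t+N}\le s_t-\chi_{nQ}(s_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_k$ be the number of paths from $k$ to $K$. By Lemma \ref{lem-paths}, $c_k\le f_K\le Q$. All iterates of $z$ are at least $1-s$ on $\{1,\dots,K\}$, since the first row at each position avoids TRAP. Downward induction with \eqref{eq-add} shows that coordinate $k$ is at least $w_{c_k}(s)$ after $K-k$ or more steps. This proves (a). Part (b) follows from (a), \eqref{eq-seq} and \eqref{eq-dom}.

For (c), apply (b) at time $t+N+1-K$ with $\beta=w_n(s_t)v_K$ and $s=s_t^n$. The hypotheses hold by Lemma \ref{lem-prop}(a) and \eqref{eq-equal}. The resulting bound is $w_n(s_t)w_Q(s_t^n)v_K=w_{nQ}(s_t)v_K$. Positions above $K$ are covered by Lemma \ref{lem-prop}(a).
\end{proof}

Our upper bounds so far have used only \eqref{eq-seq}, so they hold for value iteration too. The next lemma is specific to strategy iteration. Define
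\[
z^t_k=v^t_k/v^t_K\quad(0\le k\le K),\qquad
h_t=\min_{1\le k\le K}v^t_k,\qquad
e_t=1-h_t/v^t_K.
\]
By Lemma \ref{lem-order}, every column at every position has a pointer to a higher position. The uniform strategy therefore guarantees $1/n_k$ from $k$. So $h_t>0$ and $v^t_K\ge1/n$. Also $z^t_k\le1$: by using column $m$ below $K$, Player II forces every winning play from $k<K$ through $K$.

\begin{lemma}\label{lem-step}
Suppose $m=2$ or $e_t\le1/(6n)$. Then
\[
z^{t+1}_k\ge\max\{z^t_k,\hat F_k(z^t)\}-\zeta_t\qquad(1\le k<K),
\]
where $\zeta_t=0$ if $m=2$, and $\zeta_t=6e_t^2\,(1/v^t_K-1/v^{t+1}_K)$ if $m\ge3$.
\end{lemma}
\begin{proof}
Write $u=v^t$, $u'=v^{t+1}$ and $e=e_t$. Play $(x^{t+1},y^{t+1})$ from $k$ until play leaves $\{1,\dots,K-1\}$. It leaves almost surely, because $u'$ is positive on this set. Let $q_0$, $q_K$ and $q_+$ be the probabilities of leaving to TRAP, to $K$, and to a position above $K$. Let $W\le q_+$ be the contribution of the last event to the expected $u$-valuation of the exit position.

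At each position $i$, the mixed action $x^{t+1}_i$ guarantees $F_i(u)\ge u_i$ in $A_i(u)$. Together with $u'\ge u$, this gives
\begin{equation}\label{eq-stop}
F_k(u)\le q_Ku_K+W,\qquad u'_k\ge q_Ku'_K+W.
\end{equation}
Hence
\[
z^{t+1}_k\ge\frac{F_k(u)}{u_K}-W\Bigl(\frac1{u_K}-\frac1{u'_K}\Bigr).
\]
By \eqref{eq-seq} and \eqref{eq-dom}, it only remains to bound $W$. In column $j$ at a position below $K$, only rows beyond $j+1$ can point above $K$. So $W=0$ if $m=2$.

Now let $m\ge3$, so that $e\le u_K/6$. For $1\le i\le K$ we have
\begin{equation}\label{eq-small}
u_i-3e\ge(1-e)u_K-u_K/2\ge u_K/3.
\end{equation}
We prove $W\le6e^2$ in three steps. For a mixed action $x$, write $x_{>j}=\sum_{a>j}x_a$.

\emph{Step 1: if $i<K$, $u_1\le\dots\le u_i$, and $x$ guarantees $u_i$ in $A_i(u)$, then $x_{>j}\le3e\,x_j$ for all $j$.}
This is trivial for $j=m$, and we use downward induction on $j$. In column $j$ of $A_i(u)$, entries above the diagonal are at most $u_i$. The diagonal entry is at most $u_K$, the next entry is $0$, and the rest are at most $1$. The guarantee therefore implies
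\[
u_ix_{>j}\le(u_K-u_i)x_j+x_{>j+1}\le e\,u_Kx_j+3e\,x_{>j}.
\]
Now apply \eqref{eq-small}.

\emph{Step 2: $u_1\le\dots\le u_K$.}
Suppose instead that $u_1\le\dots\le u_d$ and $u_{d+1}<u_d$ for some $d<K$. Let $Z=\{i:1\le i\le d,\ u_i=u_d\}$. At $i\in Z$, let Player II answer $x=x^t_i$ with a column $j$ whose diagonal pointer is $i+1$. Rows $1,\dots,j$ point into $\{1,\dots,d+1\}$, so they pay at most $u_i$. By Step 1, the other rows together contribute at most $x_{>j+1}\le3e\,x_{>j}$, and $3e<u_i$. Yet $x$ guarantees $u_i$. So $x_{>j}=0$, and every row that $x$ uses points into $Z$. Player II can thus keep play in $Z$ forever against $x^t$, contradicting $u_d>0$.

\emph{Step 3: $W\le6e^2$.}
By Step 2, Step 1 applies to $x=x^{t+1}_i$ for every $i<K$. In column $j<m$, the probability of moving above $K$ is at most $x_{>j+1}\le3e\,x_{j+1}$, and the probability of moving to TRAP is at least $x_{j+1}$. In column $m$ both are zero. Summing over the steps of the play gives $W\le q_+\le3eq_0$. By \eqref{eq-stop},
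\[
(1-e)u_K\le u_k\le(1-q_0)u_K+3eq_0\le(1-q_0/2)u_K.
\]
Hence $q_0\le2e$ and $W\le6e^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-key}]
Put $\kappa=\sqrt\epsilon\,N/m^{N-1}$. As $N\ge2$, we have $\kappa\to0$, and we assume $\kappa$ is sufficiently small. Since $\kappa L=N\epsilon^{1/2-D}/D$, Lemma \ref{lem-count}(c) gives
\begin{equation}\label{eq-neg}
N+NI_D(\epsilon)=O(\kappa L).
\end{equation}
If $v_1=0$, or if $v_1>0$ and there is no gate, then \eqref{eq-upper} or Lemma \ref{lem-nogate} gives $s_{t+N}\le s_t-\chi_D(s_t)/4$. By Lemma \ref{lem-count}(a) and \eqref{eq-neg}, $o(L)$ iterations suffice.

So let $K$ be the smallest gate, and put $\lambda=\epsilon^n$. Then $\lambda^{1-Q}=\epsilon^{-D}$. By Lemmas \ref{lem-red}(c) and \ref{lem-count}, the number of iterations is at most
\[
1+N\lceil I_{nQ}(\epsilon)\rceil=O(\kappa L/\lambda).
\]
This is $o(L)$ if $\lambda\ge\sqrt\kappa$. Assume from now on that $\lambda<\sqrt\kappa$, and put $\eta=\kappa^{1/13}$. Since $n=O(\ln(1/\lambda))$,
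\begin{equation}\label{eq-eta}
n\lambda^{1/5}=O(\lambda^{1/6})=o(\eta).
\end{equation}
We divide the run into four phases. All but the third take $o(L)$ iterations.

\medskip\noindent\emph{Phase 1: the relative error comes close to $\epsilon$.}
Let $\epsilon_1=\epsilon^{1-1/Q}\le\sqrt\epsilon$, so that $\epsilon_1^{nQ}=\epsilon^D$. By Lemmas \ref{lem-red}(c) and \ref{lem-count}, $s_{t_0}\le\epsilon_1$ at time
\[
t_0=1+N\lceil I_{nQ}(\epsilon_1)\rceil=O(\kappa L).
\]
Call a time $t\ge t_0$ \emph{active} if $h_t<(1-\epsilon)v_K$. As $h_t$ is nondecreasing, no active time follows an inactive one. We have $h_{t_0}\ge(1-\epsilon_1)v_K$, and $\epsilon_1-\epsilon\le\max_{y\in[0,1]}y^{Q-1}(1-y)\le1/Q$. Therefore
\begin{equation}\label{eq-range}
h_t/h_{t_0}\le1+O(1/Q)\qquad\text{for active }t.
\end{equation}

\medskip\noindent\emph{Phase 2: the gap $e_t$ becomes small.}
If $m=2$, put $t_1=t_0$. Otherwise $Q\ge3$. Put $\mu=\lambda^{3/5}$, and let $t_1\ge t_0$ be the first time that is inactive or has $e_{t_1}\le\mu$.

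If $e_t>\mu$, Lemma \ref{lem-red}(b) with $\beta=v^t_K$ and $s=e_t$ gives $h_{t+K-1}\ge h_t/(1-\mu^Q)$. So $\ln h_t$ grows by at least $\mu^Q$ in $K-1$ steps. Since $Q\ge3$, we have $\mu^{-Q}\le\lambda^{1/5}\lambda^{1-Q}$. By \eqref{eq-range} and \eqref{eq-param},
\[
t_1-t_0\le(K-1)\bigl(1+O(\mu^{-Q}/Q)\bigr)\le N+O(\lambda^{1/5}L)=o(L).
\]

\medskip\noindent\emph{Phase 3: the gap falls below $\lambda$.}
Put $\lambda'=(1-2\eta/Q)\lambda$ and $t_2=t_1+(K-1)\lceil I_Q(\lambda')\rceil$. By Lemma \ref{lem-count}(c) and \eqref{eq-param},
\[
t_2-t_1\le(1+o(1))\frac{K-1}{Q-1}\lambda^{1-Q}\le(1+o(1))L.
\]
We claim that
\begin{equation}\label{eq-gap}
e_t\le(1-\eta/Q)\lambda\qquad\text{for every active }t\ge t_2.
\end{equation}
We may assume that $t_1$ is active. Let $E_t=\sum_{t_1\le i<t}\zeta_i$. We first show that Lemma \ref{lem-step} applies at all $t\ge t_1$, and that $E_t\le\eta\lambda/Q$ for active $t$. For $m=2$ both statements are trivial.

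For $m\ge3$, let $X_t=1/v^{t_1}_K-1/v^t_K\in[0,n]$. By \eqref{eq-eta}, $n\mu\to0$, so $2\mu\le1/(6n)$. Induction on $t$ with Lemma \ref{lem-step} now gives
\[
E_t\le24\mu^2X_t,\qquad e_t\le e_{t_1}+E_t\le\mu+24n\mu^2\le2\mu.
\]
In particular $1/h_t=O(n)$. For active $t$, the identity $1/v^t_K=(1-e_t)/h_t$ and \eqref{eq-range} give
\[
X_t=(1-e_{t_1})\Bigl(\frac1{h_{t_1}}-\frac1{h_t}\Bigr)+\frac{e_t-e_{t_1}}{h_t}\le O(n/Q)+O(n\mu^2)X_t.
\]
So $X_t=O(n/Q)$. By \eqref{eq-eta}, $E_t=O(n\lambda^{1/5})\lambda/Q\le\eta\lambda/Q$, as required.

The map $\hat F$ is monotone, and lowering its non-terminal arguments by at most $c\ge0$ lowers its values by at most $c$. So Lemma \ref{lem-step} implies that each coordinate of $z^t$ is at most $E_t$ below the result of $t-t_1$ steps of value iteration on the reduced game. For $t\ge t_2$, that result is at least $1-\lambda'$ on $\{1,\dots,K\}$, by Lemmas \ref{lem-red}(a) and \ref{lem-count}(a). Hence $e_t\le\lambda'+E_t$, which proves \eqref{eq-gap}.

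\medskip\noindent\emph{Phase 4: the relative error falls to $\epsilon$.}
Let $t\ge t_2$ and suppose $s=s_t>\epsilon$. Recall that $v_1=v_K$. If $t+N$ is inactive, then $v^{t+N}_1\ge(1-\epsilon)v_1$. If it is active, then \eqref{eq-gap}, $\lambda\le s^n$ and Lemma \ref{lem-prop}(a) give
\[
\frac{v^{t+N}_1}{v_1}\ge(1-e_{t+N})w_n(s)\ge1-s+\frac\eta Q\chi_n(s)\ge1-s+\frac\eta2\chi_D(s).
\]
The last step uses $1/\chi_D(s)=\sum_{j=1}^{n(Q-1)}s^{-j}\ge(Q-1)/\chi_n(s)$. Combining both cases with \eqref{eq-upper}, we obtain
\[
s_{t+N}\le\max\{\epsilon,\ s_t-\tfrac\eta2\chi_D(s_t)\}\qquad(t\ge t_2).
\]
By Lemma \ref{lem-count}(a) and \eqref{eq-neg}, the relative error is at most $\epsilon$ after $N\lceil2I_D(\epsilon)/\eta\rceil=O(\kappa L/\eta)=o(L)$ further iterations. The four phases together take at most $(1+o(1))L$ iterations.
\end{proof}

\end{document}
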